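# Towards the Limits of Pessimistic Trajectory Truncation: Tight Bounds for All Continuous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic Trajectory Truncation (PTT) approximates a Bi-Level Optimization (BLO) problem with a non-convex follower by minimizing the worst upper-level loss over $N$ lower-level iterates. Its guarantee rests on one of these iterates being $O(N^{-1/2})$-stationary. We ask whether a better solver, or a longer run, allows fewer iterates to be inspected. We prove that the order $N^{-1/2}$ is optimal among all solvers whose outputs depend continuously on the leader's variable. This holds even when the follower is quadratic and the solver has full knowledge of the problem and unlimited running time. If the lower-level constraint is inactive and the Hessian is Lipschitz, the optimal order becomes $N^{-2/3}$, and equally spaced iterates of plain gradient descent attain it. No amount of smoothness gives an order better than $N^{-3/4}$. The usual cohomological obstruction vanishes for this problem, and our lower bounds use Sullivan's fixed point conjecture, now a theorem, in its place.

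## 1 Introduction

Many gradient methods for BLO replace the Lower-Level (LL) problem by an iterative solver and differentiate the Upper-Level (UL) objective through it. Without Lower-Level Convexity (LLC), the last iterate need not be nearly stationary uniformly in the UL variable. Liu, Liu, Zeng and Zhang [1] resolved this by inspecting many iterates and charging the leader for the worst one. This paper determines how many are needed. Three lines of work bear on the question.

**Explicit Gradient Methods without LLC.** The method IAPTT-GM of [1] combines PTT with an optimized initialization. Its analysis shows that one of the first $K$ projected gradient iterates has residual $O(K^{-1/2})$, uniformly over the leader's choices [1, Lemma 3.1]. The framework was extended to other dynamics in [2]. Bolte, Le, Pauwels and Vaiter [3] showed that optimizing the initialization against the last iterate alone essentially erases the LL constraint.

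**Oracle Complexity of Stationarity.** When the $p$-th derivative is Lipschitz, regularized Taylor methods find an $\varepsilon$-stationary point in $O(\varepsilon^{-(p+1)/p})$ iterations [4, 5]. Carmon, Duchi, Hinder and Sidford [6] proved matching query lower bounds. Recent work gives faster rates for gradient descent under a Lipschitz Hessian [7], and an $\Omega(\varepsilon^{-2})$ first-order query bound for highly smooth constrained problems [8]. Query bounds do not limit the number of *inspected* iterates, since a solver may do any amount of work between two of them.

**Topological Complexity.** Schwarz [9] and Smale [10] measured a problem by the number of continuous branches needed to select a solution. Vassiliev studied real equations in one variable [11] and raised the question for approximate solutions of real polynomial systems [12, Section 2]. The standard lower bound uses cohomology classes of the parameter space that vanish on the solution set. Stationary points on a compact convex set have total index one, so the fixed point transfer [13] leaves no such classes. We know of no earlier bound in this model that grows with the accuracy of stationarity.

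### 1.1 Our Motivations and Contributions

Each inspected iterate adds one piece to a nonsmooth UL objective and costs one evaluation of the UL loss. One might hope that a few well-designed iterates would suffice. However, a solver that is to be differentiated must at least be continuous. We show that continuity alone rules this hope out.

- We prove that the rate of [1, Lemma 3.1] is optimal, up to an absolute constant, among all continuous dynamics. In Smale's terms, $\varepsilon$-stationarity needs $\Theta(L_1\Delta/\varepsilon^2)$ continuous branches, where $L_1$ is the smoothness constant and $\Delta$ is the range of the objective.
- For inactive constraints and Lipschitz Hessians, we improve the rate to $N^{-2/3}$ and prove that this is optimal. Inspecting $O(K^{3/4})$ of $K$ gradient iterates retains the $K^{-1/2}$ guarantee.
- We prove an $N^{-3/4}$ barrier that holds at every order of smoothness. For $p\ge4$, the rate of $p$-th order methods is therefore out of reach of continuous algorithms.
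- We transfer the lower bounds to the value and the solutions of the approximate BLO.

## 2 The Algorithmic Framework

We study the problem
$$
\min_{x\in\mathcal X,\,y}F(x,y)\quad\text{s.t.}\quad y\in\mathcal S(x):=\arg\min_{y\in\mathcal Y}f(x,y),\tag{1}
$$
with $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$. Put $\varphi(x)=\inf_{y\in\mathcal S(x)}F(x,y)$ and $\varphi^*=\inf_{\mathcal X}\varphi$. Given a Lipschitz constant $L_1$ of $\nabla_yf(x,\cdot)$, define the residual
$$
r(x,y)=L_1\big\|y-\mathrm{Proj}_{\mathcal Y}\big(y-\nabla_yf(x,y)/L_1\big)\big\|.
$$
It vanishes exactly on the set $\hat{\mathcal S}(x)$ of LL stationary points. We call the constraint *inactive* if $y-\nabla_yf(x,y)/L_1\in\mathcal Y$ on $\mathcal X\times\mathcal Y$. In that case $r=\|\nabla_yf\|$.

### 2.1 Continuous Dynamics

An *$N$-point dynamics* is any tuple $s=(s_1,\dots,s_N)$ of continuous maps $\mathcal X\times\mathcal Y\to\mathcal Y$. The second argument $z$ is the initialization. The PTT objective and the uniform residual of $s$ are
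$$
\varphi_s(x,z)=\max_{j\le N}F(x,s_j(x,z)),\qquad \rho(s)=\max_{x,z}\min_{j\le N}r(x,s_j(x,z)).
$$
The maps may be designed for the given $f$ and $F$, and there is no restriction on the cost of evaluating them.

The dynamics of [1], with step size $1/L_1$, takes $s_j=y_j$, where
$$
y_0=z,\qquad y_{k+1}=\mathrm{Proj}_{\mathcal Y}\big(y_k-\nabla_yf(x,y_k)/L_1\big).
$$

### 2.2 Sparse Trajectory Truncation

For an integer $d\ge0$, run the same iteration for $K=N(2d+1)$ steps. Split $\{1,\dots,K\}$ into $N$ windows of equal length and inspect only their midpoints:
$$
s_j=y_{k_j},\qquad k_j=(j-1)(2d+1)+d+1.\tag{2}
$$

## 3 Theoretical Investigations

We first develop the obstruction, then derive the lower bounds, and finally match them. Proofs are in the appendices. The hypotheses are those of [1], with the Lipschitz bound needed only on $\mathcal Y$.

**Assumption 3.1.**

1. $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex.
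2. $f$ is continuously differentiable, $\nabla_yf(x,\cdot)$ is $L_1$-Lipschitz on $\mathcal Y$, and $\max_{\mathcal X\times\mathcal Y}f-\min_{\mathcal X\times\mathcal Y}f\le\Delta$.
3. $F$ is continuous, and every minimizer of $F$ over $\{(x,y):x\in\mathcal X,\ y\in\hat{\mathcal S}(x)\}$ satisfies $y\in\mathcal S(x)$.

For positive constants $L_1,L_2,L_3$, write
$$
\varepsilon_q=L_q^{1/(q+1)}(\Delta/N)^{q/(q+1)},\qquad q=1,2,3.
$$
The descent inequality $f(x,y_{k+1})\le f(x,y_k)-r(x,y_k)^2/(2L_1)$ gives
$$
\sum_{k\ge1}r(x,y_k)^2\le2L_1\Delta.\tag{3}
$$
Hence the dynamics of [1] has $\rho(s)\le\sqrt2\,\varepsilon_1$.

### 3.1 A Topological Obstruction for Non-convex Followers

We begin with a planar function whose nearly stationary points carry five labels. Identify $\mathbb C$ with $\mathbb R^2$, let $\mathbb S$ be the unit circle, and put $\omega=e^{2\pi i/3}$ and $T=\{1,\omega,\omega^2\}$. For $\xi\in\mathbb S$, let
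$$
p_\xi(w)=\tfrac14|w|^4-\mathrm{Re}\big(\tfrac13w^3+\tfrac1{16}\xi^2w\big).
$$
Consider the open subset of $\mathbb S\times\mathbb C$
$$
\Omega=\{|w|>\tfrac12,\ \mathrm{Re}\,w^3>0\}\cup\{|w|<\tfrac12,\ \mathrm{Im}(\bar\xi w)\neq0\}.
$$
On the first part, let $\lambda(\xi,w)$ be the element of $T$ nearest to $w$. On the second, let it be the sign of $\mathrm{Im}(\bar\xi w)$. This defines a locally constant map $\lambda:\Omega\to\Lambda:=T\sqcup\{+,-\}$.

Let $D$ be the group of order six generated by $w\mapsto\omega w$ and $w\mapsto\bar w$. It acts on $\Lambda$: it permutes $T$, rotations fix the two signs, and reflections exchange them. The set $\Omega$ is invariant, and
$$
\lambda(\gamma\xi,\gamma w)=\gamma\lambda(\xi,w),\qquad\gamma\in D.\tag{4}
$$

Next we let the plane move inside a larger space. Let $\mathcal H$ be the space of real symmetric $M\times M$ matrices with the Frobenius norm, where $M\ge3$, and let $B=\{u\in\mathcal H:\|u\|\le3\}$. Let $\mathcal X_0$ be the compact convex set of pairs $x=(P,b)$, where $P$ is a self-adjoint operator on $\mathcal H$ with $0\preceq P\preceq I$, and $b\in\mathcal H$ has $\|b\|\le1/16$. With $\kappa=10^5$, define
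$$
h(u)=\tfrac14\|u\|^4-\tfrac{\sqrt6}{3}\,\mathrm{tr}\,u^3,\qquad g(x,u)=h(u)+\tfrac\kappa2\langle u,Pu\rangle-\langle b,u\rangle.
$$
The function $h$ is a potential of Landau–de Gennes type.

Let $V_M$ be the Stiefel manifold of orthonormal triples $e=(e_\tau)_{\tau\in T}$ in $\mathbb R^M$. The group $D$ acts on it by $(\gamma e)_{\gamma\tau}=e_\tau$. Define a real-linear map $U_e:\mathbb C\to\mathcal H$ and a UL decision $\chi(e,\xi)$ by
$$
U_ew=\sqrt{2/3}\sum_{\tau\in T}\mathrm{Re}(\bar\tau w)\,e_\tau e_\tau^\top,\qquad \chi(e,\xi)=\big(I-U_eU_e^*,\ \tfrac1{16}U_e\bar\xi^{\,2}\big).
$$

**Lemma 3.1.** *We have $\chi(e,\xi)\in\mathcal X_0$. For $\gamma\in D$, we have $\chi(\gamma e,\gamma\xi)=\chi(e,\xi)$ and $U_{\gamma e}^*=\gamma U_e^*$. If $u\in B$ and $\|\nabla_ug(\chi(e,\xi),u)\|<1/32$, then $(\xi,U_e^*u)\in\Omega$.*

A successful solver therefore selects labels in a way that commutes with $D$. To record $N$ such selections, let $Z$ be the join of $N$ copies of $\Lambda$, as in [9]. Its vertices are the pairs $[j,\lambda]$ with $j\le N$ and $\lambda\in\Lambda$. Its simplices are the sets containing at most one vertex for each $j$. The group $G=D^N$ acts factor by factor on $Z$ and on $(V_M\times\mathbb S)^N$.

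**Lemma 3.2.** *For every $N\ge1$ there is $M\ge3$ such that no continuous $G$-equivariant map $(V_M\times\mathbb S)^N\to Z$ exists.*

The orbits in $\Lambda$ have coprime sizes, and every reflection fixes a label. What we exploit is that different reflections fix different labels. Combining the two lemmas yields a UL decision at which, for every $j$, the $j$-th block defeats the $j$-th inspected point.

**Lemma 3.3.** *Let $M$ be as in Lemma 3.2. For any continuous maps $u_1,\dots,u_N:\mathcal X_0^N\to B$, there is $x=(x_1,\dots,x_N)$ such that*
$$
\|\nabla_ug(x_j,u_j(x))\|\ge1/32\quad\text{for all }j\le N.
$$

### 3.2 Lower Bounds for All Continuous Dynamics

In the next two theorems, the follower is fixed before the dynamics is chosen. The absolute constant can be taken as $c=10^{-10}$; we have not optimized it.

**Theorem 3.1.** *For all $N\ge1$ and $L_1,\Delta>0$, there are $\mathcal X,\mathcal Y,f$ satisfying Assumption 3.1(1)–(2), with $f$ affine in $x$ and quadratic in $y$, such that every $N$-point dynamics satisfies*
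$$
\max_{x\in\mathcal X}\min_{j\le N}r(x,s_j(x,z))\ge c\sqrt{L_1\Delta/N}\qquad\text{for every }z\in\mathcal Y.
$$

**Theorem 3.2.** *For all $N\ge1$ and $L_1,L_2,L_3,\Delta>0$, there are $\mathcal X,\mathcal Y,f$ satisfying Assumption 3.1(1)–(2) with the following properties.*

1. *The constraint is inactive, and $f$ is affine in $x$ and a quartic polynomial in $y$.*
2. *On $\mathcal X\times\mathcal Y$, the operator norms satisfy $\|\nabla_y^{q+1}f\|\le L_q$ for $q=1,2,3$.*
3. *Every $N$-point dynamics, even one with values in $\mathbb R^m$, satisfies*
$$
\max_{x\in\mathcal X}\min_{j\le N}\|\nabla_yf(x,s_j(x,z))\|\ge c\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}\qquad\text{for every }z\in\mathcal Y.
$$

**Remark 3.1.** The follower of Theorem 3.2 attains its unconstrained minimum in $\mathcal Y$, and its derivatives of order five and higher vanish. For fixed $L_1,L_2,L_3,\Delta$, the bound has order $N^{-3/4}$. Thus, for $p\ge4$, no method with continuous iterates has the dimension-free rate $N^{-p/(p+1)}$ of [5].

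**Remark 3.2.** Suppose $N$ open sets cover $\mathcal X$ and each carries a continuous selection with $r<\varepsilon$. Shrink them to a closed cover, extend the selections by Tietze's theorem, and project onto $\mathcal Y$. The result is an $N$-point dynamics with $\rho(s)<\varepsilon$. By Theorem 3.1 and (3), the worst-case number of sets needed is $\Theta(L_1\Delta/\varepsilon^2)$ for $\varepsilon^2\le L_1\Delta$.

### 3.3 Matching Upper Bounds and Consequences for BLO

Along gradient descent on a quadratic, the gradient norm is log-convex in the iteration count. An approximate form of this classical fact survives when the Hessian is Lipschitz, and it lets the midpoint of a window stand in for the whole window.

**Theorem 3.3.** *Let Assumption 3.1(1)–(2) hold, let the constraint be inactive, and let $\nabla_y^2f(x,\cdot)$ be $L_2$-Lipschitz on $\mathcal Y$. Then the dynamics (2) satisfies*
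$$
\rho(s)\le\sqrt{2L_1\Delta/K}+3L_2^{1/3}(\Delta/N)^{2/3}.
$$

Take $K$ large here and $L_3$ large in Theorem 3.2. Together with (3), this shows that the optimal worst-case residual for this class is $\Theta(\min\{\varepsilon_1,\varepsilon_2\})$.

To compare UL values we must fix the scale of $F$. We use the condition
$$
F(x,y)\ge\varphi^*-r(x,y)\quad\text{on }\mathcal X\times\mathcal Y.\tag{5}
$$

**Theorem 3.4.**

1. *Suppose Assumption 3.1 and (5) hold, and $s_j(x,z)=z$ whenever $z\in\hat{\mathcal S}(x)$, as is the case for (2). Then $0\le\varphi^*-\min\varphi_s\le\rho(s)$.*
2. *Take the follower of Theorem 3.1 or 3.2, and let $\varepsilon$ be the lower bound stated there. After adding one UL coordinate in $[0,1]$, there is an $F$ satisfying Assumption 3.1 and (5) such that every $N$-point dynamics has*
$$
\min\varphi_s\le\varphi^*-\varepsilon/4.
$$
*Moreover, the UL part of every minimizer of $\varphi_s$ is at distance at least $1/2$ from $\arg\min\varphi$, and its true value is at least $\varphi^*+\varepsilon/4$.*

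## 4 Conclusion

Among all continuous $N$-point dynamics, the best dimension-free rates for the residual, and for the value gap under (5), are as follows.

| Follower | Lower bound | Upper bound |
|---|---|---|
| Setting of [1], even with quadratic $f$ | $N^{-1/2}$ | $N^{-1/2}$ [1] |
| Inactive constraint, Lipschitz Hessian | $N^{-2/3}$ | $N^{-2/3}$ |
| Inactive constraint, any higher smoothness | $N^{-3/4}$ | $N^{-2/3}$ |

We have not determined the exponent in the last row. Also, the dimensions of the hard instances depend on $N$, and the compactness argument in Lemma 3.2 gives no explicit bound on them.

## A Proof of results in Section 3.1

We have $\nabla h(u)=\|u\|^2u-\sqrt6\,u^2$. Since the Frobenius norm is submultiplicative, the following bounds hold on $B$ for every $M$:
$$
\|\nabla h\|\le50,\qquad\|\nabla^2h\|\le42,\qquad\|\nabla^3h\|\le23,\qquad\|\nabla^4h\|\le6.\tag{6}
$$

### A.1 Proof of Lemma 3.1

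Expanding $\mathrm{Re}(\bar\tau w)=(\bar\tau w+\tau\bar w)/2$ gives
$$
\sum_{\tau\in T}\big(\mathrm{Re}(\bar\tau w)\big)^2=\tfrac32|w|^2,\qquad\sum_{\tau\in T}\big(\mathrm{Re}(\bar\tau w)\big)^3=\tfrac34\mathrm{Re}\,w^3.
$$
So $U_e$ is an isometry, and $(P,b):=\chi(e,\xi)$ lies in $\mathcal X_0$. The second identity gives
$$
h(U_ew)-\langle b,U_ew\rangle=p_\xi(w).\tag{7}
$$
By definition $U_{\gamma e}\gamma=U_e$, and hence $U_{\gamma e}^*=\gamma U_e^*$. The map $\xi\mapsto\bar\xi^{\,2}$ commutes with both generators of $D$. Therefore $\chi$ is invariant.

We claim that $|\nabla p_\xi(w)|\ge1/16$ outside $\Omega$. Here $\nabla p_\xi(w)=|w|^2w-\overline{w^2+\xi^2/16}$. With $t=|w|$, there are three cases.

- If $t>1/2$ and $\mathrm{Re}\,w^3\le0$, then $\langle\nabla p_\xi(w),w/t\rangle\ge t^3-1/16\ge1/16$.
- If $t=1/2$, then $|\nabla p_\xi(w)|\ge t^2-1/16-t^3=1/16$.
- If $t<1/2$ and $w\in\mathbb R\xi$, then $|\nabla p_\xi(w)|\ge t^2+1/16-t^3\ge1/16$.

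Now let $u\in B$ satisfy $\|\nabla_ug\|<1/32$, and put $w=U_e^*u$ and $v=Pu=u-U_ew$. Since $P\nabla_ug=P\nabla h(u)+\kappa v$, (6) gives $\|v\|\le51/\kappa$. By (7),
$$
\nabla p_\xi(w)=U_e^*\nabla_ug+U_e^*\big(\nabla h(U_ew)-\nabla h(u)\big).
$$
Its norm is less than $1/32+42\cdot51/\kappa<1/16$. Hence $(\xi,w)\in\Omega$. ∎

### A.2 Proof of Lemma 3.2

We use two published results. For a simplicial set $Z$, let $\widehat Z=\varprojlim_lR_lZ$ be its Bousfield–Kan completion over $R=\mathbb F_2$.

**Completion** [14, Chapter I]. The tower $R_lZ$ is functorial in $Z$, and $\widehat Z$ is a Kan complex. The natural map $Z\to\widehat Z$ is injective on reduced mod 2 homology. If $Z$ is contractible, so is $\widehat Z$.

**Generalized Sullivan conjecture** (proved in [15, 16, 17]). Let $\Gamma$ be a finite $2$-group acting on a finite simplicial set $Z$, and let $E$ be a contractible simplicial set with a free $\Gamma$-action. Then the natural map
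$$
\widehat{Z^\Gamma}\longrightarrow\mathrm{Map}(E,\widehat Z)^\Gamma
$$
is a weak equivalence.

Applying this theorem to several subgroups and comparing the results is a standard method in the study of classifying spaces; see [18].

Regard our complex $Z$ as a simplicial set by ordering the vertices of each simplex by $j$. Regard $\mathbb S$ as the hexagon on the sixth roots of unity, with each edge directed away from its endpoint in $T$. The group actions are then simplicial. Let $E$ be the standard contractible free $G$-simplicial set, whose $q$-simplices are $G^{q+1}$, and let $E^{(k)}$ be its $k$-skeleton.

Suppose, for a contradiction, that a continuous $G$-map $(V_M\times\mathbb S)^N\to Z$ exists for every $M$.

**Step 1: maps on finite skeleta.** The manifold $V_{k+3}$ is $(k-1)$-connected. Extending over one free orbit of cells at a time gives a $G$-map $|E^{(k)}|\to V_{k+3}^N$. By composition, we obtain a continuous $G$-map $|E^{(k)}\times\mathbb S^N|\to|\widehat Z|$. Equivalently, this is a simplicial $G$-map into $\mathrm{Sing}|\widehat Z|$.

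The inclusion $\widehat Z\to\mathrm{Sing}|\widehat Z|$ is a weak equivalence of Kan complexes, and $G$ acts freely on $E^{(k)}\times\mathbb S^N$. We may therefore deform the map into $\widehat Z$, again one orbit of simplices at a time. Thus the set $\mathcal M_k$ of simplicial $G$-maps $E^{(k)}\times\mathbb S^N\to\widehat Z$ is nonempty for every $k\ge1$.

**Step 2: passage to the limit.** By construction, a $q$-simplex of $R_lZ$ is determined by simplicial maps $\Delta[j]\times\Delta[q]\to R^{j+1}Z$ for $0\le j\le l$. Here $R^{j+1}$ is the iterated functor of formal affine $\mathbb F_2$-combinations of simplices. Since $Z$ and $\mathbb F_2$ are finite, $R_lZ$ has finitely many $q$-simplices. Consequently the $q$-simplices of $\widehat Z$ form a profinite set, and the simplicial operators and the action of $G$ are continuous.

It follows that $\mathcal M_k$ is a closed subset of a product of compact Hausdorff spaces. The restriction maps $\mathcal M_{k+1}\to\mathcal M_k$ are continuous, so $\varprojlim_k\mathcal M_k$ is nonempty. An element of this limit is a $G$-map $E\times\mathbb S^N\to\widehat Z$. Its adjoint is a $G$-map
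$$
\Psi:\mathbb S^N\to W:=\mathrm{Map}(E,\widehat Z),
$$
where $G$ acts on $W$ by conjugation.

Let $\iota:Z\to\widehat Z\to W$ be the $G$-map given by constant maps. Evaluation at a vertex of $E$ is a left inverse of $\widehat Z\to W$. Hence $\iota$ is injective on reduced mod 2 homology. From now on we pass to geometric realizations.

**Step 3: a cube with contractible fixed sets on its faces.** The reflection $\gamma_-(w)=\bar w$ fixes $1\in\mathbb S$, and the only label it fixes is $1$. The reflection $\gamma_+(w)=\omega\bar w$ fixes $e^{i\pi/3}\in\mathbb S$, and the only label it fixes is $\omega^2$. Parametrize the short arc from $1$ to $e^{i\pi/3}$ by $[-1,1]$. This gives a cube $Q=[-1,1]^N\subset\mathbb S^N$.

For a proper face $\sigma$ of $Q$, define a product subgroup $G_\sigma\le G$. Its $j$-th factor is $\langle\gamma_\pm\rangle$ if $t_j=\pm1$ throughout $\sigma$, and is trivial otherwise. This is a $2$-group that fixes $\sigma$ pointwise, so
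$$
\Psi(\sigma)\subset W^{G_\sigma}.
$$
The fixed complex $Z^{G_\sigma}$ is a join in which at least one factor is a single point. It is therefore contractible. By the two quoted results, $W^{G_\sigma}$ is contractible as well. Also, $\sigma'\subset\sigma$ implies $W^{G_{\sigma'}}\subset W^{G_\sigma}$.

**Step 4: the contradiction.** Define $\Psi_0:\partial Q\to Z$ by
$$
\Psi_0(t)=\sum_{j:\,t_j<0}\frac{|t_j|}{\|t\|_1}[j,1]+\sum_{j:\,t_j>0}\frac{|t_j|}{\|t\|_1}[j,\omega^2].
$$
This is a homeomorphism onto a subcomplex that is an $(N-1)$-sphere. Since $\dim Z=N-1$, that sphere is nonzero in $\tilde H_{N-1}(Z;\mathbb F_2)$. So $\iota\Psi_0$ is not null-homotopic.

On the other hand, $\Psi_0(\sigma)\subset Z^{G_\sigma}$. Thus $\iota\Psi_0$ and $\Psi|_{\partial Q}$ both send every proper face $\sigma$ into $W^{G_\sigma}$. We construct a homotopy between them by induction on $\dim\sigma$. At each stage, the map already defined on $\partial(\sigma\times[0,1])$ takes values in the contractible space $W^{G_\sigma}$, so it extends over $\sigma\times[0,1]$.

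Finally, $\Psi|_{\partial Q}$ extends over $Q$ and is therefore null-homotopic. This is a contradiction. ∎

### A.3 Proof of Lemma 3.3

Suppose that no such $x$ exists. Then the continuous functions
$$
\mu_j(x)=\max\big\{0,\ 1/32-\|\nabla_ug(x_j,u_j(x))\|\big\}
$$
have a positive sum everywhere. For $\theta=(e^j,\xi_j)_{j\le N}\in(V_M\times\mathbb S)^N$, put $x=(\chi(e^j,\xi_j))_{j\le N}$ and
$$
\Phi(\theta)=\sum_{j:\,\mu_j(x)>0}\frac{\mu_j(x)}{\sum_l\mu_l(x)}\,\big[j,\ \lambda\big(\xi_j,U_{e^j}^*u_j(x)\big)\big]\in Z.
$$
By Lemma 3.1, the $j$-th label is defined and locally constant wherever $\mu_j>0$. Hence $\Phi$ is continuous.

Acting on $\theta$ by $(\gamma_1,\dots,\gamma_N)\in G$ leaves $x$, and therefore every $u_j(x)$ and $\mu_j(x)$, unchanged. By Lemma 3.1 and (4), it applies $\gamma_j$ to the $j$-th label. So $\Phi$ is equivariant, which contradicts Lemma 3.2. ∎

## B Proof of results in Section 3.2

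Throughout this appendix, $M$ is as in Lemma 3.2, $\mathcal X=\mathcal X_0^N$ and $A=\Delta/(5\kappa N)$. We first show that
$$
u-\alpha\nabla_ug(x,u)\in B\qquad\text{for }x\in\mathcal X_0,\ u\in B,\ 0\le\alpha\le1/(2\kappa).\tag{8}
$$
With $t=\|u\|$, this point equals
$$
\big((1-\alpha t^2)I-\alpha\kappa P\big)u+\alpha(\sqrt6\,u^2+b).
$$
The operator in parentheses lies between $0$ and $(1-\alpha t^2)I$. So the norm is at most $t-\alpha t^3+23\alpha$. This expression is increasing on $[0,3]$ and equals $3-4\alpha$ at $t=3$, which proves (8).

### B.1 Proof of Theorem 3.1

We move the non-quadratic part of $g$ into the constraint. By (6), the function $\tilde h(u)=h(u)+21\|u\|^2$ is convex on $B$. There it satisfies $0\le\tilde h<240$ and $\|\nabla\tilde h\|\le176$. Define
$$
\mathcal Y_0=\{(u,t):u\in B,\ \tilde h(u)\le t\le240\},\qquad\psi(x,u,t)=g(x,u)+t-\tilde h(u).
$$
The set $\mathcal Y_0$ is compact and convex. Explicitly,
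$$
\psi=t-21\|u\|^2+\tfrac\kappa2\langle u,Pu\rangle-\langle b,u\rangle.
$$
So $\psi$ is quadratic in $(u,t)$, its Hessian has norm at most $\kappa$, and its oscillation on $\mathcal X_0\times\mathcal Y_0$ is at most $5\kappa$.

Let $\delta=\mathrm{dist}\big(0,\nabla_{(u,t)}\psi+\mathcal N_{\mathcal Y_0}(u,t)\big)$, where $\mathcal N$ denotes the normal cone. Every tangent direction $v$ of $\mathcal Y_0$ at $(u,t)$ satisfies $\langle\nabla\psi,v\rangle\ge-\delta\|v\|$. There are two cases.

- If $t>\tilde h(u)$, the direction $(0,-1)$ gives $\delta\ge1$.
- If $t=\tilde h(u)$, put $u_\alpha=u-\alpha\nabla_ug$. By (8), the curve $(u_\alpha,\tilde h(u_\alpha))$ stays in $\mathcal Y_0$ for small $\alpha\ge0$. Its initial speed is at most $177\|\nabla_ug\|$, and the initial derivative of $\psi$ along it is $-\|\nabla_ug\|^2$.

In both cases,
$$
\delta\ge\min\{1,\ \|\nabla_ug(x,u)\|/177\}.\tag{9}
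$$

Put $\ell=\sqrt{\kappa A/L_1}$, $\mathcal Y=(\ell\mathcal Y_0)^N$ and
$$
f(x,y)=A\sum_{j=1}^N\psi(x_j,y^j/\ell),
$$
where $y^j$ is the $j$-th block of $y$. Then Assumption 3.1(1)–(2) holds.

For $y\in\mathcal Y$, write $y^+=\mathrm{Proj}_{\mathcal Y}(y-\nabla_yf(x,y)/L_1)$. The vector $L_1(y-y^+)-\nabla_yf(x,y)$ belongs to $\mathcal N_{\mathcal Y}(y^+)$. By the Lipschitz bound,
$$
\mathrm{dist}\big(0,\nabla_yf(x,y^+)+\mathcal N_{\mathcal Y}(y^+)\big)\le2r(x,y).\tag{10}
$$

Given $s$ and $z$, let $u_j(x)$ be the $u$-component of the $j$-th block of $s_j(x,z)^+/\ell$. These maps are continuous. At the point $x$ supplied by Lemma 3.3, (9) and (10) give, for every $j$,
$$
r(x,s_j(x,z))\ge\frac{A}{2\cdot32\cdot177\,\ell}=\frac{\sqrt{L_1\Delta/N}}{11328\sqrt5\,\kappa}\ge c\sqrt{L_1\Delta/N}.\qquad∎
$$

### B.2 Proof of Theorem 3.2

On $\mathcal X_0\times B$, the oscillation of $g$ is at most $5\kappa$. By (6), $\|\nabla_u^{q+1}g\|\le2\kappa$ there for $q=1,2,3$. Set
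$$
\ell=\max_{q=1,2,3}(2\kappa A/L_q)^{1/(q+1)},\qquad\mathcal Y=(\ell B)^N,\qquad f(x,y)=A\sum_{j=1}^Ng(x_j,y^j/\ell).
$$
The oscillation of $f$ is at most $\Delta$. A block-diagonal multilinear form of order at least two has norm at most the largest norm of its blocks. Hence $\|\nabla_y^{q+1}f\|\le2\kappa A/\ell^{q+1}\le L_q$.

A gradient step of size $1/L_1$ acts on $y^j/\ell$ as a gradient step for $g$ of size $A/(L_1\ell^2)\le1/(2\kappa)$. By (8), the constraint is inactive.

If $t=\|u\|\ge3$, then
$$
\langle\nabla_ug,u/t\rangle\ge t^3-\sqrt6\,t^2-1/16>1.\tag{11}
$$
In particular, $f(x,\cdot)$ attains its minimum over $\mathbb R^m$ in $\mathcal Y$.

Given $s$ and $z$, let $u_j(x)$ be the projection onto $B$ of the $j$-th block of $s_j(x,z)/\ell$. Take $x$ from Lemma 3.3. For each $j$, either this block equals $u_j(x)$, or (11) applies to it. In both cases,
$$
\|\nabla_yf(x,s_j(x,z))\|\ge\frac A{32\ell}=\frac1{32}\min_q\Big(\frac{L_q}{2\kappa}\Big)^{\frac1{q+1}}\Big(\frac\Delta{5\kappa N}\Big)^{\frac q{q+1}}\ge\frac{\min_q\varepsilon_q}{160\kappa}.\qquad∎
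$$

## C Proof of results in Section 3.3

### C.1 Proof of Theorem 3.3

Fix $x$ and $z$. Write $\alpha=1/L_1$, $v_k=\nabla_yf(x,y_k)$, $r_k=\|v_k\|$ and
$$
H_k=\int_0^1\nabla_y^2f\big(x,(1-t)y_k+ty_{k+1}\big)\,dt.
$$
Since the constraint is inactive, $y_{k+1}=y_k-\alpha v_k$. Therefore
$$
v_{k+1}=(I-\alpha H_k)v_k,\qquad\|H_k-H_{k-1}\|\le\tfrac12L_2\alpha(r_k+r_{k-1}).
$$
By the symmetry of $H_k$,
$$
r_{k+1}r_{k-1}\ge\langle v_{k+1},v_{k-1}\rangle=r_k^2-\alpha\langle v_k,(H_k-H_{k-1})v_{k-1}\rangle.
$$
Divide by $r_{k-1}$ and use $r_k^2/r_{k-1}\ge2r_k-r_{k-1}$. This gives
$$
r_{k+1}-2r_k+r_{k-1}\ge-\tfrac12L_2\alpha^2r_k(r_k+r_{k-1}).\tag{12}
$$
If $r_{k-1}=0$, all later gradients vanish and (12) still holds.

By (3), one of the $N$ windows has $\Sigma:=\sum_{|l|\le d}r_{k+l}^2\le2L_1\Delta/N$, where $k$ now denotes its midpoint. For $1\le t\le d$, (12) and the Cauchy–Schwarz inequality yield
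$$
r_{k+t}+r_{k-t}-2r_k=\sum_{|l|<t}(t-|l|)\,(r_{k+l+1}-2r_{k+l}+r_{k+l-1})\ge-tL_2\alpha^2\Sigma.
$$
Thus $r_k\le\frac12(r_{k+t}+r_{k-t})+\frac12|t|L_2\alpha^2\Sigma$ for all $|t|\le d$. Averaging over $|t|\le J$, for an integer $0\le J\le d$, gives
$$
r_k\le\sqrt{\frac{\Sigma}{2J+1}}+\frac{JL_2\alpha^2\Sigma}2\le\sqrt{\frac{2L_1\Delta}{N(2J+1)}}+\frac{JL_2\Delta}{L_1N}.
$$

Let $J_*=L_1L_2^{-2/3}(N/\Delta)^{1/3}$ and take $J=\min\{d,\lfloor J_*\rfloor\}$. The second term is at most $\varepsilon_2$. If $J=d$, the first term equals $\sqrt{2L_1\Delta/K}$. Otherwise $2J+1\ge J_*$, and the first term is at most $\sqrt2\,\varepsilon_2$. The index $k$ is inspected, so the bound follows. ∎

### C.2 Proof of Theorem 3.4

(1) For $z\in\mathcal S(x)$ we have $\varphi_s(x,z)=F(x,z)$, so $\min\varphi_s\le\varphi^*$, as in [1, Lemma 3.2]. For any $(x,z)$, applying (5) at the inspected point with the smallest residual gives $\varphi_s(x,z)\ge\varphi^*-\rho(s)$.

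(2) Add a UL coordinate $a\in[0,1]$ on which $f$ does not depend. With $f_{\min}=\min_{\mathcal X\times\mathcal Y}f$, define
$$
F(x,a,y)=a\Big(\frac\varepsilon2-\min\{\varepsilon,r(x,y)\}\Big)+\frac{\varepsilon}{4\Delta}\big(f(x,y)-f_{\min}\big).
$$
At LL stationary points, $F\ge a\varepsilon/2\ge0$. Among these points, $F=0$ holds exactly when $a=0$ and $f(x,y)=f_{\min}$. Such points exist, and they satisfy $y\in\mathcal S(x)$. Hence Assumption 3.1(3) holds, $\varphi^*=0$, and $\varphi(x,a)\ge a\varepsilon/2$. Also $F\ge-r$, which is (5).

Given any $N$-point dynamics, restrict it to $a=1$ and fix $z$. Theorem 3.1 or 3.2 supplies an $x$ at which all $N$ residuals are at least $\varepsilon$. Therefore
$$
\min\varphi_s\le-\varepsilon/2+\varepsilon/4=-\varepsilon/4.
$$
Since $F\ge-a\varepsilon/2$ everywhere, every minimizer of $\varphi_s$ has $a\ge1/2$. Its true value is thus at least $\varepsilon/4$, whereas every minimizer of $\varphi$ has $a=0$. ∎
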